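# A SHORT PROOF OF THE DIFFERENTIABILITY OF PENALTY/BARRIER PATHS

Claude

*Autonomous unpublished manuscript*

### Abstract

We give a short proof of Grossmann's theorem on the local primal-dual path of general penalty/barrier methods. The problem has twice continuously differentiable data and a local solution satisfying linear independence, strict complementarity and the second order sufficient condition. Each constraint may have its own embedding, subject to monotonicity, nondegeneracy and decay conditions that follow from those of the original theorem. A scalar substitution turns the terms of the inactive constraints into functions that are continuously differentiable across the parameter value zero. One application of the implicit function theorem then replaces the fixed point argument and the matrix estimates of the original proof. It also shows that the derivative of the path is continuous at zero.

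**Keywords:** penalty/barrier methods, primal-dual path, implicit function theorem.

**Mathematics Subject Classification:** 90C30, 90C31, 65K05.

## 1 Introduction

We consider penalty/barrier approximations of the problem

$$
f(x)\to\min!\qquad\text{subject to}\qquad g_i(x)\le 0,\quad i\in I:=\{1,\dots,m\}, \tag{1}
$$

where $f,g_i:\mathbb R^n\to\mathbb R$ are twice continuously differentiable. Neither convexity nor linearity is required.

The main result of Grossmann [4, Theorem 1] says that, under the regularity conditions below, a large class of such approximations has a locally unique differentiable primal-dual path with bounded derivatives. We reprove this theorem in full. The estimates for Newton's method that are based on it in [4] are not our subject.

For the classical embeddings, differentiable paths go back to Fiacco and McCormick [3] and Lootsma [8]. The standard argument applies the implicit function theorem to a perturbed Karush-Kuhn-Tucker system; see [7] for a recent account of the logarithmic case, and [5] for that case without linear independence. For the general class, the inactive constraints are the obstacle, and [4] keeps them out of this system. They are represented by an additional vector parameter, which is then determined by a contraction argument. The derivative at zero is obtained from a separate difference quotient. Finally, the derivatives at positive parameters are bounded by means of a lemma on ill-conditioned linear systems, proved by a generalized eigenvector expansion.

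We show that the inactive constraints can stay in the system, so that none of these further steps is needed. The overall scheme is that of [3], and our equations for the active constraints are those of [4]. The added ingredient is Lemma 1(b), which recognizes the decay hypothesis of [4] as a smoothness condition at parameter zero. As we recall it, a continuation of the inactive terms by zero is used for the exponential penalty in [1, 2], and Lemma 1(b) extends that idea. We have not been able to consult the later paper [6] on the general class, so our comparison is with the proof in [4].

Let $L(x,y):=f(x)+\sum_{i\in I}y_ig_i(x)$. Throughout, $x^*$ is a local solution of (1) with active set $I_0:=\{i\in I: g_i(x^*)=0\}$, and the gradients $\nabla g_i(x^*)$, $i\in I_0$, are linearly independent. Its multiplier $y^*$ is assumed to be strictly complementary, so that

$$
\nabla_xL(x^*,y^*)=0,\qquad y_i^*>0\quad(i\in I_0),\qquad y_i^*=0\quad(i\notin I_0). \tag{2}
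$$

We also assume the second order condition

$$
w\ne0,\quad \nabla g_i(x^*)^Tw=0\quad(i\in I_0)\qquad\Longrightarrow\qquad w^T\nabla^2_{xx}L(x^*,y^*)\,w>0. \tag{3}
$$

These are the assumptions on the problem made in [4].

## 2 Penalty/barrier embeddings and their path

For $s>0$, problem (1) is replaced by the minimization of $f(x)+\sum_{i\in I}\varphi_i(g_i(x),s)$, where

$$
\frac{\partial}{\partial t}\varphi_i(t,s)=\psi_i(t/s).
$$

We require the following of the generating functions $\psi_i:\mathbb R\to\mathbb R\cup\{+\infty\}$.

- **(A1)** $\psi_i$ is continuous in the extended sense and nondecreasing, its domain $\{r:\psi_i(r)<+\infty\}$ is $(-\infty,0)$ or $\mathbb R$, and $\psi_i(r)\to0$ as $r\to-\infty$.
- **(A2)** On the set where $0<\psi_i<\sup\psi_i$, the function $\psi_i$ is $C^1$ and $\psi_i'>0$.
- **(A3)** $y_i^*<\sup\psi_i$.
- **(A4)** $\psi_i$ is $C^1$ on $(-\infty,0)$, and $\kappa_i:=\lim_{r\to-\infty}r^2\psi_i'(r)$ exists in $\mathbb R$.

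These conditions follow from hypotheses (i)–(vii) of [4]. Indeed, (A1) comes from (i)–(iii), (A2) from (ii) and the positivity in (vi), (A3) from (v), and (A4) from (ii) and (vii). The Lipschitz condition (iv) and the isotonicity in (vi) are not needed. We read the half-line in (i) as the negative one, as (iii) and the barrier examples of [4] require, and the limit in (vii) as finite, which is how it is used there.

All five examples of [4] satisfy (A1)–(A4). In the table, the two barriers have $\psi(r)=+\infty$ for $r\ge0$.

| embedding | $\psi(r)$ | $\psi(-1/\tau)$, $\tau>0$ | $\kappa$ |
|---|---|---|---|
| logarithmic barrier | $-1/r$ | $\tau$ | $1$ |
| power barrier, $p>0$ | $(-r)^{-(p+1)}$ | $\tau^{p+1}$ | $0$ |
| power loss, $p\ge2$ | $\max\{0,r\}^{p-1}$ | $0$ | $0$ |
| exponential penalty | $e^r$ | $e^{-1/\tau}$ | $0$ |
| smoothed exact penalty, $c>\max_i y_i^*$ | $c\,(1+r/\sqrt{1+r^2})$ | $c\,(1-1/\sqrt{1+\tau^2})$ | $0$ |

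The auxiliary problem is posed on $B:=\{x: g_i(x)\in\operatorname{dom}\psi_i,\ i\in I\}$. Its stationarity condition is

$$
\nabla f(x)+\sum_{i\in I}\psi_i\big(g_i(x)/s\big)\nabla g_i(x)=0. \tag{4}
$$

A point $x$ belongs to $B$ and solves (4) if and only if some $y\in\mathbb R^m$ satisfies

$$
\nabla_xL(x,y)=0,\qquad y_i=\psi_i\big(g_i(x)/s\big),\quad i\in I. \tag{5}
$$

We first provide two scalar functions, one for the active and one for the inactive constraints.

**Lemma 1.** *Let* (A1), (A2) *and* (A4) *hold.*

(a) *For each $\eta\in J_i:=(0,\sup\psi_i)$ the equation $\psi_i(r)=\eta$ has exactly one solution $r=\psi_i^{-1}(\eta)$, and $\psi_i^{-1}$ is $C^1$ on $J_i$.*

(b) *The function*

$$
\chi_i(\tau):=\begin{cases}\psi_i(-1/\tau),&\tau>0,\\ \kappa_i\tau,&\tau\le0,\end{cases}
$$

*is $C^1$ on $\mathbb R$.*

**Proof.** (a) By (A1), the preimage of $J_i$ is an open interval, which $\psi_i$ maps onto $J_i$. By (A2), $\psi_i$ has a positive continuous derivative there.

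(b) As $\tau\to0+$, we have $\chi_i(\tau)\to0$ by (A1) and $\chi_i'(\tau)=\tau^{-2}\psi_i'(-1/\tau)\to\kappa_i$ by (A4). The mean value theorem gives $\chi_i'(0)=\kappa_i$, and so $\chi_i'$ is continuous. ∎

We write $U_\delta(x^*)$ for the open ball of radius $\delta$ about $x^*$.

**Theorem 1.** *Let the assumptions of Section 1 and* (A1)–(A4) *hold. Then there are $\delta,\bar s>0$ such that, for each $s\in(0,\bar s]$, equation* (4) *has exactly one solution $x(s)$ in $B\cap U_\delta(x^*)$. With*

$$
y_i(s):=\psi_i\big(g_i(x(s))/s\big)\quad(s>0),\qquad (x(0),y(0)):=(x^*,y^*),
$$

*the path $(x(\cdot),y(\cdot))$ is continuously differentiable on the closed interval $[0,\bar s]$. In particular, it tends to $(x^*,y^*)$ as $s\to0+$, it has a right derivative at $s=0$, and its derivative is bounded.*

**Proof.** Consider the system

$$
\begin{aligned}
\nabla_xL(x,y)&=0,\\
g_i(x)-s\,\psi_i^{-1}(y_i)&=0,&&i\in I_0,\\
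y_i-\chi_i\big(-s/g_i(x)\big)&=0,&&i\notin I_0,
\end{aligned} \tag{6}
$$

on the open set of all $(x,y,s)\in\mathbb R^n\times\mathbb R^m\times\mathbb R$ with $y_i\in J_i$ for $i\in I_0$ and $g_i(x)<0$ for $i\notin I_0$. By Lemma 1, the left-hand sides are $C^1$ on this set, and at its points with $s>0$ system (6) is equivalent to (5). By (2) and (A3), the point $(x^*,y^*,0)$ lies in this set and solves (6).

*Existence and smoothness.* For $s=0$ the left-hand sides of (6) are $\nabla_xL(x,y)$, $g_i(x)$ and $y_i$. Hence a vector $(w,v)$ in the kernel of their Jacobian at $(x^*,y^*)$ satisfies

$$
\nabla_{xx}^2L(x^*,y^*)\,w+\sum_{i\in I}v_i\nabla g_i(x^*)=0,\qquad \nabla g_i(x^*)^Tw=0\ \ (i\in I_0),\qquad v_i=0\ \ (i\notin I_0).
$$

Multiplying the first equation by $w^T$ gives $w^T\nabla_{xx}^2L(x^*,y^*)w=0$. So $w=0$ by (3), and then $v=0$ by linear independence.

The implicit function theorem now yields a neighbourhood $V$ of $(x^*,y^*)$ and an $\varepsilon>0$ such that, for $|s|<\varepsilon$, system (6) is defined on $V$ and has exactly one solution $(x(s),y(s))$ there. This solution is $C^1$ in $s$ and equals $(x^*,y^*)$ at $s=0$. For $s>0$ it satisfies (5). Thus $x(s)\in B$ solves (4), and $y(s)$ has the stated form.

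*Uniqueness.* Take any sequence of solutions $(x,y,s)$ of (5) with $x\to x^*$ and $s\to0+$. For $i\notin I_0$ we have $g_i(x)/s\to-\infty$, so $y_i\to0=y_i^*$ by (A1). Therefore

$$
\sum_{i\in I_0}(y_i-y_i^*)\nabla g_i(x)=-\nabla_xL(x,y^*)-\sum_{i\notin I_0}y_i\nabla g_i(x)\longrightarrow0 .
$$

The gradients on the left converge to linearly independent vectors, so $y\to y^*$. Consequently there is a $\delta\in(0,\varepsilon)$ such that every solution $(x,y)$ of (5) with $x\in U_\delta(x^*)$ and $0<s<\delta$ lies in $V$, and hence equals $(x(s),y(s))$. It remains to choose $\bar s\in(0,\delta)$ with $x(s)\in U_\delta(x^*)$ for all $s\in[0,\bar s]$. ∎

Theorem 1 contains every assertion of [4, Theorem 1]. For the logarithmic barrier, the last $m$ equations of (6) are the familiar relations $y_ig_i(x)+s=0$, divided by $y_i$ or by $g_i(x)$. The general theorem thus needs only Lemma 1 beyond the classical argument for this special case.

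The bounded derivative also gives the estimate through which the path enters the convergence proof for the path-following algorithm in [4].

**Corollary 1.** *Under the assumptions of Theorem 1 there is a constant $c_L>0$ with*

$$
\|x(s)-x(t)\|+\|y(s)-y(t)\|\le c_L|s-t|\qquad\text{for all } s,t\in[0,\bar s].
$$

## 3 Tangent of the primal-dual path

The observations of this section are by-products and are not needed for Theorem 1. Since (6) is smooth at $s=0$, it may be differentiated there.

**Corollary 2.** *Under the assumptions of Theorem 1, the right derivative $(\dot x,\dot y)$ of the path at $s=0$ is the unique solution of*

$$
\begin{aligned}
\nabla^2_{xx}L(x^*,y^*)\,\dot x+\sum_{i\in I}\dot y_i\nabla g_i(x^*)&=0,\\
\nabla g_i(x^*)^T\dot x&=\psi_i^{-1}(y_i^*),&&i\in I_0,\\
\dot y_i&=-\kappa_i/g_i(x^*),&&i\notin I_0.
\end{aligned}
$$

**Proof.** Differentiate (6) along the path at $s=0$ and use $\chi_i'(0)=\kappa_i$. The matrix of the resulting system is the Jacobian shown to be regular in the proof of Theorem 1. ∎

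**Remark 1.** The proof in [4] states in passing that $\dot y_i(0)=0$ for $i\notin I_0$. By Corollary 2 this holds exactly when $\kappa_i=0$, which excludes the logarithmic barrier. The statement of the theorem is not affected.

**Remark 2.** For an inactive constraint, the limit in (A4) is necessary for the path to be $C^1$ up to zero. Suppose that the path has this property, that $i\notin I_0$, and that $\psi_i$ is $C^1$ on $(-\infty,0)$. Put $\gamma(s):=g_i(x(s))$ and $r(s):=\gamma(s)/s$. Differentiating $y_i(s)=\psi_i(r(s))$ for small $s>0$ gives

$$
r(s)^2\,\psi_i'(r(s))=\frac{\gamma(s)^2\,\dot y_i(s)}{s\dot\gamma(s)-\gamma(s)}\longrightarrow-g_i(x^*)\,\dot y_i(0)\qquad(s\to0+).
$$

Since $r(s)$ is continuous and tends to $-\infty$, the limit $\kappa_i$ exists and is finite.
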